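# Haar-type tight framelets on bounded domains with nearly optimal sparsity for cartoon images

Claude

*Autonomous unpublished manuscript*

**Abstract.** On any bounded measurable subset of the plane, we construct a tight frame in which every element is a linear combination of at most $L$ characteristic functions of triangles, where $L$ is a large absolute constant. For every function and every $2/3<p\le1$, the $\ell_p$ quasi-norm of the frame coefficients is controlled by that of the curvelet coefficients. Keeping the $N$ largest coefficients therefore approximates piecewise $C^2$ images with piecewise $C^2$ edges with squared error $O(N^{-2}\log^{24}N)$. The power $N^{-2}$ is optimal for such step functions. On the unit square, we also show that Haar framelets from a single hierarchical partition cannot beat the wavelet approximation rate, and that frames of mean-zero differences of two non-overlapping convex blocks cannot beat the wavelet exponent of coefficient decay.

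**Keywords:** directional Haar tight framelets · bounded domains · cartoon images · nonlinear approximation · box splines · curvelets

## 1 Introduction and motivation

Multiscale systems for images are judged by the simplicity of their elements, the ease of reconstruction, and the sparsity of their expansions. Reconstruction is easiest for a *tight frame*. By this we mean a countable family $\Psi$ in a Hilbert space such that $\|f\|^2=\sum_{\psi\in\Psi}|\langle f,\psi\rangle|^2$ for all $f$, or equivalently $f=\sum_\psi\langle f,\psi\rangle\psi$. We write $c_N^*(f)$ for the $N$-th largest of the numbers $|\langle f,\psi\rangle|$, and $f_N$ for the part of the expansion with the $N$ largest coefficients.

Haar-type systems have the simplest elements. Directional Haar tight framelets were introduced in [19] and extended to all dimensions in [14]. Xiao and Zhuang [20] showed that every hierarchical partition of a compact set, that is, every nested sequence of finite partitions into shrinking blocks, gives such a frame. Apart from a constant function, its elements are
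$$
c\left(\frac{\chi_A}{|A|}-\frac{\chi_B}{|B|}\right),\tag{1}
$$
where $A$ and $B$ are two children of one block. The construction has since been developed on spheres and graphs [10, 18, 21]. Its motivation is that additional directions should give sparser representations.

The standard test of that expectation is the class of *cartoon images*, which are $C^2$ away from piecewise $C^2$ edges. Wavelets give $\|f-f_N\|_2^2=O(N^{-1})$ on this class, while the benchmark is $N^{-2}$ [9]. Curvelets [4] and band-limited shearlets [13] are tight frames with error $O(N^{-2}\log^3N)$, but their elements are smooth and have unbounded support. Compactly supported shearlets reach the same rate [15], also on bounded domains [12, 16], and the logarithm was improved in [17]. These frames are not tight, and the results require some smoothness of the generators. Wedgelets [8] and anisotropic triangulations [7] use simple pieces, but adapt the partition to each image. We know of no earlier tight frame of step functions of bounded complexity that improves on the wavelet exponent.

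This leaves two problems.

1) Can more directions, or better partitions, make framelets of the form (1) sparser than wavelets on cartoon images?
2) Can a tight frame of step functions, each with boundedly many pieces, reach the benchmark exponent?

The bound on the number of pieces matters, since any function can be imitated on a fine enough pixel grid. We call a function on $K\subseteq\mathbb R^2$ an *$L$-step function* if it is the restriction to $K$ of a real linear combination of at most $L$ characteristic functions of triangles. The triangles may overlap.

For the first problem, Theorem 3 gives two negative answers on the unit square. No single hierarchical partition improves on the rate $N^{-1}$. Moreover, no frame of elements (1) with non-overlapping convex $A$ and $B$ satisfies $c_N^*(f)\le CN^{-1-\delta}$ uniformly over straight edges, for any $\delta>0$.

Our main result is a positive answer to the second problem. There is an absolute constant $L$ such that every measurable $K\subseteq[0,1]^2$ carries a tight frame of $L$-step functions that is at least as sparse as curvelets in each $\ell_p$, $2/3<p\le1$, up to a constant depending on $p$ (Theorem 1). For cartoon images this gives
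$$
\|f-f_N\|_2^2\le CN^{-2}\log^{24}N
$$
(Theorem 2). No system of $L$-step functions achieves a better power of $N$.

The construction starts from a coincidence of exponents. The Haar coefficients of a smooth function of one variable decay like $N^{-3/2}$, and up to logarithms so do the curvelet coefficients of a cartoon image. Expanding a curvelet in long thin strips should therefore cost only logarithms. Three ideas turn this into an exactly tight frame.

- A high derivative of a box spline with pairwise non-parallel directions is a step function whose Fourier transform decays to high order away from a cone. It can stand in for a curvelet.
- Consecutive translates of this function telescope into a long strip that still has boundedly many pieces.
- The identity behind (1), and a companion with the opposite sign, allow us to replace a tight frame by another one whose elements each involve boundedly many of these step functions.

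The last idea is related to the fact that a symmetric diagonally dominant matrix with nonnegative diagonal is a sum of positive semidefinite rank-one matrices, each supported on at most two coordinates [1]. That overlapping partitions can approximate better than a single one is known from [6].

Section 2 constructs the frame. Section 3 gives the upper and lower bounds for cartoon images, and Section 4 contains remarks. The longer proofs are collected in Section 5.

## 2 Haar-type tight framelets on bounded domains

Throughout, $2/3<p\le1$ and $\varepsilon:=p-2/3$. Constants never depend on $p$. For a countable family $F=(f_i)$ in a Hilbert space, with repetitions allowed, and for $q>0$, put
$$
\|f\|_{F,q}:=\Big(\sum_i|\langle f,f_i\rangle|^q\Big)^{1/q}.
$$
We take $K\subseteq[0,1]^2$ measurable with $|K|>0$, and extend functions on $K$ by zero. Other bounded sets reduce to this case by a similarity.

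### 2.1 Tight frames from pairs

For a real sequence $b\in\ell_2$ and a complex sequence $z\in\ell_2$, expanding the squares gives
$$
\Big|\sum_\nu b_\nu z_\nu\Big|^2+\sum_{\mu<\nu}|b_\nu z_\mu-b_\mu z_\nu|^2=\|b\|_2^2\sum_\nu|z_\nu|^2,\tag{2}
$$
$$
\Big|\sum_\nu b_\nu z_\nu\Big|^2+\sum_\nu(\|b\|_2^2-2b_\nu^2)|z_\nu|^2=\sum_{\mu<\nu}|b_\nu z_\mu+b_\mu z_\nu|^2.\tag{3}
$$
The first is Lagrange's identity, which is the content of [20, Lemma 1].

**Definition 1.** For countable families $G=(g_k)$ and $F=(f_i)$, write $G\prec F$ if there are disjoint countable sets $\mathcal N_k$, indices $i(\nu)$, and real numbers $\rho_\nu,\sigma_\nu$ such that
$$
g_k=\sum_{\nu\in\mathcal N_k}\rho_\nu\sigma_\nu f_{i(\nu)}
$$
with absolute convergence, and, for all $p$,
$$
\sup_k\sum_{\nu\in\mathcal N_k}|\rho_\nu|^p\le C\varepsilon^{-3},\qquad
\sup_i\sum_{\nu:\,i(\nu)=i}|\sigma_\nu|^{2/3}\le C.
$$
The same $f_i$ may occur several times in one expansion.

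**Lemma 1.** *Let $\Phi$ be a tight frame. Suppose that $G\prec\Phi$ and $\Phi\prec H$, and that for all $f$ and $p$,*
$$
\|f\|_{H,2}=\|f\|_{G,2},\qquad \|f\|_{H,p}^p\le C\|f\|_{G,p}^p.\tag{4}
$$
*Then there is a tight frame $\Psi$, each of whose elements is a real linear combination of at most $L_0$ elements of $H$, such that*
$$
\|f\|_{\Psi,p}^p\le C\varepsilon^{-6}\|f\|_{\Phi,p}^p .
$$
*The constants $L_0$ and $C$ depend only on those in the hypotheses.*

*Proof.* 1) *Making room for $H$.* Take the expansions that express $G\prec\Phi$. Apply (2) with $b_\nu=\rho_\nu$ and $z_\nu=\sigma_\nu\langle f,\phi_{i(\nu)}\rangle$ for $\nu\in\mathcal N_k$, and sum over $k$. The right side becomes $\sum_iw_i|\langle f,\phi_i\rangle|^2$, where $0\le w_i\le1/\lambda$ for a constant $\lambda\in(0,1]$. Let $\Phi'$ consist of the vectors
$$
\sqrt{1-\lambda w_i}\,\phi_i,\qquad
\sqrt\lambda\,\big(\rho_\nu\sigma_\mu\phi_{i(\mu)}-\rho_\mu\sigma_\nu\phi_{i(\nu)}\big)\quad(\mu<\nu\text{ in the same }\mathcal N_k).
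$$
By (4),
$$
\|f\|^2=\|f\|_{\Phi',2}^2+\lambda\|f\|_{H,2}^2.\tag{5}
$$
Each element of $\Phi'$ has at most two terms $\tau\phi_i$. For fixed $i$, the sum of $|\tau|^p$ over all these terms is at most $C\varepsilon^{-3}$.

2) *Substitution.* Insert the expansions that express $\Phi\prec H$, absorbing each $\tau$ into the factors $\sigma$. With new index sets and numbers, every $\phi'\in\Phi'$ becomes
$$
\phi'=\sum_{\nu\in\mathcal N(\phi')}\rho_\nu\sigma_\nu h_{n(\nu)},\qquad h_n\in H,
$$
where
$$
\sum_{\nu\in\mathcal N(\phi')}|\rho_\nu|^p\le C\varepsilon^{-3},\qquad
\sum_{\nu:\,n(\nu)=n}|\sigma_\nu|^p\le C\varepsilon^{-3}.\tag{6}
$$
Let $D\ge1$ bound both sums at $p=1$, and define $\delta>0$ by $2\delta^2D^2=\lambda$.

Fix $\phi'$. Call $\nu\in\mathcal N(\phi')$ *small* if $|\rho_\nu|\le\delta^2/D$. At most $L_0:=D^2/\delta^2\ge2$ indices are not small. Let $y_0$ be the sum of their terms. For small $\nu$, put $b_\nu=\rho_\nu/\delta$ and $y_\nu=\delta\sigma_\nu h_{n(\nu)}$. Then $\phi'=y_0+\sum b_\nu y_\nu$ and $t:=\sum b_\nu^2\le1$. Identity (3), with the additional entry $b_0=1$, gives
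$$
\begin{aligned}
&|\langle f,\phi'\rangle|^2+\sum_\nu(1+t-2b_\nu^2)|\langle f,y_\nu\rangle|^2\\
&\quad=|\langle f,\sqrt{1-t}\,y_0\rangle|^2+\sum_\nu|\langle f,b_\nu y_0+y_\nu\rangle|^2+\sum_{\mu<\nu}|\langle f,b_\nu y_\mu+b_\mu y_\nu\rangle|^2,
\end{aligned}\tag{7}
$$
where the sums run over small indices.

Sum (7) over $\phi'$. The second terms on the left add up to $\sum_nw_n'|\langle f,h_n\rangle|^2$, with $0\le w_n'\le2\delta^2D^2=\lambda$. Let $\Psi$ consist of all the vectors on the right of (7), together with the vectors $\sqrt{\lambda-w_n'}\,h_n$. By (5), $\Psi$ is a tight frame.

3) *Sparsity.* Since $p\le1$, the vectors coming from one $\phi'$ contribute to $\|f\|_{\Psi,p}^p$ at most
$$
\Big(1+\sum_\nu|b_\nu|^p\Big)\Big(|\langle f,y_0\rangle|^p+\sum_\nu|\langle f,y_\nu\rangle|^p\Big)
\le C\varepsilon^{-3}\sum_{\nu\in\mathcal N(\phi')}|\sigma_\nu|^p|\langle f,h_{n(\nu)}\rangle|^p.
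$$
Summing and using (6), we get $\|f\|_{\Psi,p}^p\le C\varepsilon^{-6}\|f\|_{H,p}^p$. The factors $\rho_\nu$ in $G\prec\Phi$ are bounded, so $\|f\|_{G,p}^p\le C\|f\|_{\Phi,p}^p$. Now apply (4). ∎

### 2.2 The curvelet frame

Write $z=(x,y)$, $\zeta=(\xi,\eta)$, $\hat g(\zeta)=\int g(z)e^{-\mathrm iz\cdot\zeta}dz$, and $\langle z\rangle=(1+|z|^2)^{1/2}$. Let $\mathcal S$ be the Schwartz space. An invertible affine map $A$ acts unitarily on $L_2(\mathbb R^2)$ by $U(A)g=|\det A|^{-1/2}g\circ A^{-1}$. Let $T_w$ be translation by $w$, let $O_\omega$ be rotation by $\omega$, and put
$$
P=\operatorname{diag}(1/4,1/2),\qquad S_\theta(x,y)=(x+\theta y,y).
$$
Note that $P^kS_\theta=S_{2^{-k}\theta}P^k$. Let $\mathcal U$ be the group of invertible affine maps with upper triangular linear part. For $B\in\mathcal U$, let $[B]$ be the larger of the norms of the $3\times3$ matrices representing $B$ and $B^{-1}$.

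We use a real version of the frame of Candès and Donoho [4]. Take smooth functions $V,W\ge0$, supported in $[1/16,1]$ and $[-1,1]$ respectively, with
$$
\sum_{j\in\mathbb Z}V(4^{-j}t)^2=1\quad(t>0),\qquad \sum_{\ell\in\mathbb Z}W(t-\ell)^2=1.
$$
Put $\hat a_0(\zeta)=1$ for $|\zeta|\le1/4$ and $\hat a_0(\zeta)=V(|\zeta|)$ otherwise. For $j\ge1$, put
$$
\hat a_j(P^j\zeta)=V(4^{-j}|\zeta|)\,W\big(2^{j+2}\pi^{-1}\arctan(\eta/\xi)\big).
$$
The $a_j$ are real and form a bounded subset of $\mathcal S$. Their Fourier transforms are supported in $[-1,1]^2$ and, for $j\ge1$, vanish where $|\xi|<1/20$. For $i=(j,\ell,m)$, define
$$
\phi_i=U(A_i)a_j,\qquad A_i=O_{\omega}P^jT_m,\qquad \omega=\pi\ell\,2^{-j-2}.
$$
Here $m\in\mathbb Z^2$ and $0\le\ell<2^{j+2}$, except that $\ell=0$ when $j=0$. Parseval's formula for Fourier series gives
$$
\sum_m|\langle f,\phi_{j,\ell,m}\rangle|^2=(2\pi)^{-2}\int|\hat f(\zeta)|^2|\hat a_j(P^jO_\omega^{-1}\zeta)|^2d\zeta.\tag{8}
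$$
Hence $\Phi=(\phi_i)$ is a tight frame for $L_2(\mathbb R^2)$, and its restriction to $K$ is one for $L_2(K)$.

### 2.3 Step functions from a box spline

Fix an integer $r\ge3$. Constants may depend on $r$, which will be chosen as an absolute constant. Put $v_0=(0,1)$ and $v_t=(1,t)$ for $1\le t\le r+1$. Write $v_t=\tau_t(\theta_t,1)$, so that the $\tau_t$ are positive integers and the slopes $\theta_t\in[0,1]$ are distinct. Let $Y=\sum_t\tau_t\ge11$.

Let $\mathcal B$ be the convolution of the uniform probability measures on the segments $[0,v_t]$. This box spline [2] is continuous, nonnegative, and supported in $[0,r+1]\times[0,Y]$. Our basic function is
$$
h:=\partial_x^r\mathcal B.
$$
Partial fractions in $\eta$ define real numbers $c_t$ with
$$
\frac{\xi^{r+1}}{\prod_t(v_t\cdot\zeta)}=\sum_{t=0}^{r+1}\frac{c_t}{\eta+\theta_t\xi},
\qquad\text{and}\qquad
\sum_tc_t\theta_t^q=0\quad(0\le q\le r).\tag{9}
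$$
The moment conditions follow by expanding at $\eta=\infty$.

The *wedge* $R_\theta$ of slope $\theta$ is the characteristic function of $\{y>0,\ x>\theta y\}$. A *fan* with vertex $w$ is a function $U(T_w)\sum_tc_tR_{a\theta_t+b}$, where $a,b\in\mathbb R$. Put $E=\sum_tc_tR_{\theta_t}$. Write $\nabla_wg=g-g(\cdot-w)$ and $\Delta=\prod_t\nabla_{v_t}$, and let $\nabla$ be the difference with unit step in $x$. With $u=\nabla^r\chi_{[0,1)}$ and $k\ge0$, define the *cap*, the *chains* and the *ends* by
$$
h^{\rm cap}(x,y)=u(x)\chi_{\{y>0\}}-\sum_{q\ge0}h(x,y-q),
$$
$$
h_k^{\rm ch}(x,y)=2^{-k/2}\sum_{q=0}^{2^k-1}h(x,y-q),\qquad
h_k^{\rm end}=2^{-k/2}\sum_tc_tU(S_{2^k\theta_t})h^{\rm cap}.
$$

**Lemma 2.** *We have $h=\Delta E$. The functions $h$ and $h^{\rm cap}$ are supported in $[0,r+1]\times[0,Y]$ and are finite linear combinations of characteristic functions of triangles.*

*Let $(g,\Theta)$ be $(h,2)$ or $(h_k^{\rm end},2^{k+1})$. Then $g$ is a combination of at most $C$ fans, with coefficients $O(\Theta^{-1/2})$, slopes in $[0,\Theta]$, and vertices in $[0,C\Theta]\times[0,Y]$.*

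*Proof.* The measure $\nabla_{v_t}\partial_xR_{\theta_t}$ has Fourier transform $(1-e^{-\mathrm iv_t\cdot\zeta})/(\mathrm i(\eta+\theta_t\xi))$. So (9) gives $\partial_x\Delta E=\partial_x^{r+1}\mathcal B$. Both $\Delta E$ and $h$ vanish for $x<0$, and therefore they are equal.

The sum $\sum_{q\in\mathbb Z}\mathcal B(x,y-q)$ is the cardinal B-spline of order $r+1$ in $x$. Hence $\sum_{q\in\mathbb Z}h(x,y-q)=u(x)$, which gives the support of $h^{\rm cap}$. Telescoping the factor $\nabla_{v_0}$ in $\Delta$ gives
$$
h^{\rm cap}=\nabla^{r+1}R_0-\prod_{t\ge1}\nabla_{v_t}E.
$$
Thus $h$ and $h^{\rm cap}$ are compactly supported and constant on the cells of a finite arrangement of lines. Finally, insert the last formula into the definition of $h_k^{\rm end}$. Its first term produces translates of the fan $\sum_tc_tR_{2^k\theta_t}$. Its second term produces sheared translates of $E$, which are also fans. ∎

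The next lemma expands curvelets in chains and ends. It is proved in Section 5.

**Lemma 3.** *There are countably many $B_\alpha\in\mathcal U$ and numbers $\Lambda_\alpha\ge[B_\alpha]$, with $\sum_\alpha\Lambda_\alpha^{-1}<\infty$, such that in $L_2([0,1]^2)$ every curvelet has an expansion*
$$
\phi_i=\sum_\alpha\sum_{k\ge0}\sum_{n=0}^{4^k-1}U(A_iB_\alpha P^kT_{(n,0)})\nabla^r\big(c_{i\alpha kn}h_k^{\rm ch}+c'_{i\alpha kn}h_k^{\rm end}\big).
$$
*The coefficients are real, and $|c_{i\alpha kn}|+|c'_{i\alpha kn}|\le C_M\Lambda_\alpha^{-M}8^{-k}$ for every $M$.*

Put $w_{\alpha,k}=\Lambda_\alpha^{-r}(1+k)^{-2}$. Let $G$ consist of the functions
$$
w_{\alpha,k}U(A_iB_\alpha P^kT_{(n,q)})\nabla^rh,\qquad
w_{\alpha,k}U(A_iB_\alpha P^kT_{(n,0)})\nabla^rh_k^{\rm end},\tag{10}
$$
for all $i$ and $\alpha$, all $k\ge0$, $0\le n<4^k$ and $0\le q<2^k$. The estimate in the opposite direction is also proved in Section 5.

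**Lemma 4.** *If $r$ exceeds an absolute constant, then $G\prec\Phi$ in $L_2(\mathbb R^2)$.*

These lemmas yield the main theorem.

**Theorem 1.** *There are absolute constants $L$ and $C$ with the following property. For every measurable $K\subseteq[0,1]^2$ with $|K|>0$, there is a tight frame $\Psi$ for $L_2(K)$ consisting of $L$-step functions such that, for all $f\in L_2(K)$ and all $2/3<p\le1$,*
$$
\sum_{\psi\in\Psi}|\langle f,\psi\rangle|^p\le\frac{C}{(p-2/3)^6}\sum_i|\langle f,\phi_i\rangle|^p.
$$

*Proof.* Fix $r$ as in Lemma 4. We define $H$ and check the hypotheses of Lemma 1.

1) For each $(i,\alpha,k,n)$, apply the orthonormal Haar transform of $\mathbb R^{2^k}$, in the index $q$, to the $2^k$ functions of the first kind in (10). Keep the functions of the second kind. Call the resulting family $H$. The Haar matrix is orthogonal, and the nonzero entries of each column have moduli $2^{-1/2},\dots,2^{-k/2},2^{-k/2}$. This proves (4).

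2) Each Haar vector is a combination of the indicators of at most two intervals of integers, and
$$
\sum_{q_0\le q<q_1}h(x,y-q)=u(x)\chi_{(q_0,q_1)}(y)-h^{\rm cap}(x,y-q_0)+h^{\rm cap}(x,y-q_1).
$$
By Lemma 2, every element of $H$ is therefore an $L_1$-step function, with $L_1$ absolute.

3) The constant Haar vector produces the chain $h_k^{\rm ch}$. So Lemma 3 expands the curvelets in $H$, using each indexed element of $H$ at most once. Take $\sigma_\nu=1$, and let $\rho_\nu$ be the coefficient from Lemma 3 divided by $w_{\alpha,k}$. For each $i$,
$$
\sum_\nu|\rho_\nu|^p\le C\sum_\alpha\Lambda_\alpha^{-1}\sum_{k\ge0}(1+k)^24^k8^{-kp}
\le C\sum_{k\ge0}(1+k)^28^{-k\varepsilon}\le C\varepsilon^{-3}.
$$
After restriction to $K$, we thus have $\Phi\prec H$. Lemma 4 gives $G\prec\Phi$. Lemma 1 now proves the theorem with $L=\lceil L_0\rceil L_1$. ∎

## 3 Cartoon image representations

### 3.1 The approximation rate

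For $b\ge1$, let $\mathcal E_b(K)$ be the set of sums of at most $b$ functions $g\chi_\Omega$ with the following properties:

- $\|g\|_{C^2(\mathbb R^2)}\le b$;
- $\Omega\subseteq K$ is the interior of a Jordan curve made of at most $b$ regular $C^2$ arcs, each with length and absolute curvature at most $b$.

Edges may cross and have corners. If $K$ is itself such a region or its closure, as the unit square is, the images need not vanish on $\partial K$.

The next estimate is of the type proved in [4], and in [16] for shearlets and edges with corners. Section 5 gives a short proof of the form we need.

**Lemma 5.** *For $f\in\mathcal E_b(K)$ and $j\ge0$, we have $\sum_{\ell,m}|\langle f,\phi_{j,\ell,m}\rangle|^{2/3}\le C_b(1+j)$.*

**Theorem 2.** *The tight frame of Theorem 1 satisfies, for all $f\in\mathcal E_b(K)$ and $N\ge2$,*
$$
c_N^*(f)\le C_bN^{-3/2}\log^{12}N,\qquad \|f-f_N\|_2^2\le C_bN^{-2}\log^{24}N.
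$$

*Proof.* We have $|\langle f,\phi_{j,\ell,m}\rangle|\le\|f\|_\infty\|\phi_{j,\ell,m}\|_1\le C_b8^{-j/2}$. With Lemma 5, this gives
$$
\|f\|_{\Phi,p}^p\le C_b\sum_j(1+j)8^{-j\varepsilon/2}\le C_b\varepsilon^{-2}.
$$
By Theorem 1, $Nc_N^*(f)^p\le C_b\varepsilon^{-8}$. Take $\varepsilon=1/(3\log_2N)$. Since $3/2-9\varepsilon/4\le1/p\le3/2$, the first bound follows. The synthesis operator of a tight frame has norm one, so $\|f-f_N\|_2^2\le\sum_{n>N}c_n^*(f)^2$. This gives the second bound. ∎

### 3.2 Lower bounds

Let $K=[0,1]^2$. The coordinate functions $x$ and $y$ belong to $\mathcal E_5(K)$. So do the straight edges $f_{e,t}=\chi_{K\cap\{z\cdot e\le t\}}$, where $e$ is a unit vector. We write $de$ for normalized measure on the unit circle.

**Theorem 3.** *Let $K=[0,1]^2$.*

a) *If $g$ is a linear combination of $N$ $L$-step functions, then $\|x-g\|_2^2\ge\frac1{12}(2LN+1)^{-2}$.*

b) *Consider the Haar tight frame of [20] for any hierarchical partition of $K$. If $g_1$ and $g_2$ are each linear combinations of $N$ of its elements, then*
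$$
\|x-g_1\|_2^2+\|y-g_2\|_2^2\ge\frac1{4\pi(4N+1)}.
$$

c) *Let $\Psi$ be a frame for $L_2(K)$, tight or not. Suppose that all but finitely many of its elements have the form (1), with $A,B\subseteq K$ convex, of positive area, and with disjoint interiors. Then*
$$
\int\!\!\int_{-2}^2\|f_{e,t}\|_{\Psi,1}\,dt\,de=\infty.
$$
*In particular, no bound $c_N^*(f_{e,t})\le CN^{-1-\delta}$ with $\delta>0$ holds uniformly in $e$ and $t$.*

*Proof.* a) On each horizontal line, $g$ is constant on each of at most $2LN+1$ intervals $I$ that partition $[0,1]$. The squared error on that line is at least $\sum|I|^3/12\ge(2LN+1)^{-2}/12$.

b) We may assume that $g_1$ and $g_2$ are real. Besides $K$, they involve at most $4N$ blocks, any two of which are nested or disjoint up to null sets. So $(g_1,g_2)$ takes at most $4N+1$ values outside a null set. Discs of squared radius $1/(2\pi(4N+1))$ around these values cover area at most $1/2$. Integrate $|z-(g_1,g_2)(z)|^2$ over the rest of $K$.

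c) Write an element (1) as $\psi=c\mu$, with $\mu=\chi_A/|A|-\chi_B/|B|$, and put $a=\min(|A|,|B|)$. The elements of a frame have bounded norms, so $|c|\le C\sqrt a$. Define
$$
I_\psi=\int\!\!\int_{-2}^2|\langle f_{e,t},\mu\rangle|\,dt\,de,\qquad F_\psi(R)=\int|\hat\mu(Re)|^2de.
$$
Since $\mu$ has mean zero, integration by parts in $t$ gives $|\hat\mu(Re)|\le R\int|\langle f_{e,t},\mu\rangle|dt$. Also $|\hat\mu|\le2$. Hence
$$
F_\psi(R)\le2RI_\psi.\tag{11}
$$
Let $d$ be the distance between the centroids of $A$ and $B$. The identity $\int\langle f_{e,t},\mu\rangle dt=-\int(z\cdot e)\mu(z)dz$ gives $d\le CI_\psi$.

The centroid of a planar convex body lies at least one third of the corresponding width away from each supporting line. Applying this in the direction normal to a line separating $A$ and $B$, we see that both sets have width at most $3d$. Their diameters are therefore at least $a/(3d)$.

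The projection of $\chi_A/|A|$ onto the direction $e$ is a concave probability density on an interval of length $w\ge\operatorname{diam}(A)|e\cdot e_A|$, where $e_A$ is the direction of a diameter. Its total variation is at most $4/w$, so its Fourier transform at $R$ has modulus at most $\min(1,4/(Rw))$. The same holds for $B$. Integration over $e$ gives
$$
F_\psi(R)\le\frac{Cd}{Ra}\le\frac{CI_\psi}{Ra}.\tag{12}
$$
The geometric mean of (11) and (12) yields $|c|^2F_\psi(R)\le C|c|I_\psi$ for all $R$.

Suppose that the integral in c) is finite, so that $\sum_\psi|c|I_\psi<\infty$. The Riemann–Lebesgue lemma and dominated convergence then give $\sum_{\psi\in\Psi}\int|\hat\psi(Re)|^2de\to0$ as $R\to\infty$. This contradicts the lower frame bound for the unit vectors $e^{\mathrm iRe\cdot z}\chi_K$. ∎

## 4 Final remarks

1) The range $p>2/3$ in Theorem 1 is sharp. Take a smooth function supported inside the square and equal to $x$ on a subsquare. Its curvelet coefficients lie in every $\ell_q$, $q>0$. If its coefficients in a tight frame of $L$-step functions were in $\ell_{2/3}$, its squared error would be $o(N^{-2})$. The proof of Theorem 3a, applied on the subsquare, rules this out.

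2) The constant $L$ is large and we have not computed it. The power 24 of the logarithm is worse than the one known for curvelets, and we have not optimized it. The framelets are not normalized, and the triangles in one framelet may differ greatly in size and position. We do not obtain a fast transform.

3) Higher vanishing moments were proposed as a further goal in [20]. Because of the factor $\nabla^r$ in (10), each of our framelets annihilates polynomials of degree less than $r$ before it is restricted to $K$. Those already supported in $K$ keep this property. Any larger $r$ may be used, with constants depending on $r$.

4) We do not know the smallest possible $L$, or whether an orthonormal basis of $L$-step functions can reach the benchmark exponent. Lemma 1 holds in every Hilbert space, but Lemmas 3 and 4 are proved here only in the plane.

## 5 Proofs

### Proof of Lemma 3

1) *Reduction to a frequency band.* We first show that on $[0,1]^2$ each $\phi_i$ equals $U(A_i)a$, where $a$ is real, ranges over a bounded subset of $\mathcal S$, and satisfies $\hat a=0$ for $|\xi|<1/20$. For $j\ge1$, take $a=a_j$.

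For $j=0$, choose a real $\vartheta_0\in C_c^\infty((-1,2)^2)$ equal to one on $[0,1]^2$. Let $(b_n)$ be the Fourier coefficients of a smooth, real, even, $2\pi$-periodic function that has mean one and vanishes on $[-1,1]$. The function
$$
\sum_nb_n(\vartheta_0\phi_i)(x-3n,y)
$$
equals $\phi_i$ on the square, and its Fourier transform vanishes for $|\xi|\le1/3$. Its Schwartz seminorms decay rapidly in $m$, so they remain bounded after translation by $-m$. This proves the claim.

A smooth even dyadic partition of unity in $\xi$ now gives
$$
a=\sum_{d\ge0}U\big(\operatorname{diag}(2^{-d},1)\big)a^d.
$$
Here $\widehat{a^d}$ is supported where $1/(4Y)\le|\xi|\le1/Y$, and every Schwartz seminorm of $a^d$ is $O(2^{-dM})$ for every $M$.

2) *Reduction to one variable.* For $\varphi\in L_2(\mathbb R)$, define
$$
\mathcal T\varphi=\Delta\sum_tc_t\,\varphi(x-\theta_ty)\chi_{\{y>0\}}.\tag{13}
$$
The factor $\nabla_{v_t}$ truncates the $t$-th term in $y$, so $\mathcal T:L_2(\mathbb R)\to L_2(\mathbb R^2)$ is bounded. By Lemma 2, $\mathcal T\varphi$ is the convolution in $x$ of $\varphi$ with $\partial_xh$. If $\mathcal F_x$ denotes the Fourier transform in $x$, then
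$$
\mathcal F_x\mathcal T\varphi(\xi,y)=\hat\varphi(\xi)\,\Xi(\xi,y),\qquad
\Xi(\xi,y)=(\mathrm i\xi)^{r+1}\int\mathcal B(x,y)e^{-\mathrm i\xi x}dx.
$$
The function $\Xi$ vanishes for $y\notin[0,Y]$. For $0<y<1$ it equals $\sum_tc_te^{-\mathrm i\xi\theta_ty}$, so it is smooth there. It has no zeros with $0<y<1$ and $0<|\xi|\le1/Y$. Indeed, $\mathcal B(\cdot,y)$ is then nonnegative with positive integral, and $|\xi x|\le1$ on its support.

We use a painless expansion in the sense of [5]. Take a real $\vartheta\in C_c^\infty((0,1))$ with $\sum_n\vartheta(y-n/2)=1$. For $n_2,l\in\mathbb Z$, put
$$
\hat\varphi_{d,n_2,l}(\xi)=\frac{|\xi|}{2\pi}\int_0^1\frac{\vartheta(y)\,\mathcal F_xa^d(\xi,y+n_2/2)}{\Xi(\xi,y)}\,e^{\mathrm il\xi y}dy.
$$
These are the Fourier coefficients in $y$ of the quotient, for the period $2\pi/|\xi|>Y$. Multiplying the Fourier series by $\Xi$ removes all the other periodic copies of the quotient. Summing over $n_2$, we obtain
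$$
a^d=\sum_{n_2,l}U(T_{(0,n_2/2)}S_l)\,\mathcal T\varphi_{d,n_2,l}.
$$
Integration by parts in $y$ shows that every $C^M$ norm of $\hat\varphi_{d,n_2,l}$ decays faster than any power of $2^d+|n_2|+|l|$.

3) *Expansion in one variable.* Let $\hat\varphi$ be smooth and supported where $1/(4Y)\le|\xi|\le1/Y$. We claim that
$$
\varphi=\sum_{k\ge0}\sum_{n\in\mathbb Z}b_{k,n}\,(\nabla^ru)(4^k\cdot-n),\qquad
|b_{k,n}|\le C_M\|\hat\varphi\|_{C^M}\,4^{-k}\langle4^{-k}n\rangle^{-M}.\tag{14}
$$
Write $\chi=\chi_{[0,1)}$ and $\omega=4^{-k}\xi$, and put $e_k(\xi,x)=e^{\mathrm i\omega\lfloor4^kx\rfloor}/\hat\chi(\omega)$. Then $(2\pi)^{-1}\int\hat\varphi(\xi)e_k(\xi,\cdot)d\xi\to\varphi$ in $L_2$ as $k\to\infty$. For $k\ge1$ and $n=\lfloor4^kx\rfloor$,
$$
e_k-e_{k-1}=e^{\mathrm i\omega n}\left(\frac1{\hat\chi(\omega)}-\frac{e^{-\mathrm i\omega(n\bmod4)}}{\hat\chi(4\omega)}\right).
$$
The bracket is $4$-periodic in $n$ and vanishes at $\omega=0$. Its mean in $n$ is zero, because $\hat\chi(4\omega)=\frac14\hat\chi(\omega)\sum_{q=0}^3e^{-\mathrm iq\omega}$. Hence
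$$
e_k-e_{k-1}=\sum_{q=1}^3D_q(\omega)e^{\mathrm i(\omega+q\pi/2)n},
$$
with $D_q$ smooth on $[-1/Y,1/Y]$ and $D_q(0)=0$. Now use
$$
e^{\mathrm it\lfloor x\rfloor}=(1-e^{-\mathrm it})^{-2r}\sum_ne^{\mathrm itn}(\nabla^ru)(x-n),
$$
with $t=\omega+q\pi/2$ for $e_k-e_{k-1}$ and $t=\xi$ for $e_0$. In both cases $t$ stays away from $2\pi\mathbb Z$. Each $b_{k,n}$ is thus a sum of at most three unimodular multiples of integrals $\int\hat\varphi(\xi)m_k(\xi)e^{\mathrm i\xi4^{-k}n}d\xi$, where $m_k$ and all its derivatives are $O(4^{-k})$ on the band. Integration by parts proves (14).

4) *Chains and ends.* In (13), take $\varphi=(\nabla^ru)(4^k\cdot-n)$. We have
$$
\varphi(x-\theta_ty)\chi_{\{y>0\}}=8^{-k/2}U(S_{\theta_t}P^kT_{(n,0)})\nabla^r\Big(h^{\rm cap}+\sum_{q\ge0}U(T_{(0,q)})h\Big).
$$
Since $S_\theta P^kT_{(n,0)}=P^kT_{(n,0)}S_{2^k\theta}$, the caps combine into $h_k^{\rm end}$. Since $v_t=S_{\theta_t}P^k(0,2^k\tau_t)$, the factor $\nabla_{v_t}$ reduces the infinite sum to $\tau_t$ chains. Therefore
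$$
\begin{aligned}
\mathcal T\varphi={}&2^{-k}\Delta\,U(P^kT_{(n,0)})\nabla^rh_k^{\rm end}\\
&+2^{-k}\sum_tc_t\Big(\prod_{s\ne t}\nabla_{v_s}\Big)\sum_{q=0}^{\tau_t-1}U(T_{q(\theta_t,1)}S_{\theta_t}P^kT_{(n,0)})\nabla^rh_k^{\rm ch}.
\end{aligned}
$$
Write $n=4^kn_1+n'$ with $0\le n'<4^k$, and collect the four steps. This gives the required expansion, with
$$
B_\alpha=\operatorname{diag}(2^{-d},1)\,T_{(0,n_2/2)}S_lT_{(n_1,0)}B',\qquad
\Lambda_\alpha=C(2^d+|n_1|+|n_2|+|l|)^{10},
$$
where $B'$ ranges over a fixed finite subset of $\mathcal U$. The factor $4^{-k}$ in (14) and the factor $2^{-k}$ above give $8^{-k}$. The chains and ends are bounded in $L_2$, so the series converges absolutely. Taking real parts makes the coefficients real. ∎

### An almost orthogonality estimate

Lemma 4 needs a version of the almost orthogonality of parabolic molecules [3, 11], with polynomial control of the constants. Let $\mathcal M$ be a bounded subset of $\mathcal S$ consisting of real functions whose Fourier transforms are supported in
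$$
\Sigma=\{1/16\le|\xi|\le1,\ |\eta|\le|\xi|\}.
$$

**Lemma 6.** *There is an absolute constant $c_*\ge1$ with the following property. Let $B\in\mathcal U$, $n\in\mathbb Z$ and $\Lambda\ge\max([B],2^{-n})$. Let $(w_\iota,s_\iota,\gamma_\iota)$ be a family in $\mathbb R^2\times\mathbb Z\times\mathcal M$ such that*

a) *$|w_\iota|\le\Lambda$ and $|s_\iota|\le\Lambda2^n$;*

b) *for each $s$ and each translate of $P^nS_s[0,1]^2$, at most $\Lambda$ indices have $s_\iota=s$ and $w_\iota$ in that translate.*

*Put*
$$
\beta_{(i,\iota),i'}=\big\langle U(A_iBT_{w_\iota}P^nS_{s_\iota})\gamma_\iota,\ \phi_{i'}\big\rangle.
$$
*Then every row sum and every column sum of $|\beta|^{1/3}$ is at most $C_{\mathcal M}\Lambda^{c_*}$.*

*Proof.* In this proof, $\lesssim$ and $\approx$ allow factors $C_{\mathcal M}\Lambda^c$ with $c$ absolute. Let $i=(j,\ell,m)$ and $i'=(j',\ell',m')$ have angles $\omega$ and $\omega'$, and drop the index $\iota$.

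1) *Frequencies.* Write the linear part of $B$ as $S_\theta D$, with $D=\operatorname{diag}(d_1,d_2)$. The map $A=A_iBT_wP^nS_s$ has linear part
$$
O_\omega S_tP^JD,\qquad J=j+n,\qquad t=2^{-j}\theta+2^{-J}s\,d_1/d_2.
$$
Here $|t|\lesssim2^{-j}$ and $2^{-J}\lesssim2^{-j}$. If $O_\omega(\xi,\eta)$ lies in the Fourier support of $U(A)\gamma$, then $|\xi|\approx4^J$ and $|\eta/\xi+t|\lesssim2^{-J}$. Hence $\beta\ne0$ implies
$$
2^{j'}\approx2^J,\qquad \operatorname{dist}(\omega'-\omega+\arctan t,\ \pi\mathbb Z)\lesssim2^{-J}.\tag{15}
$$
This includes the case $j'=0$, where $2^J\approx1$.

Given $(j,\ell,s)$, condition (15) leaves $\lesssim1$ choices of $(j',\ell')$. Conversely, given $(j',\ell')$, it leaves $\lesssim1$ choices of $j$. It then determines $\omega$ modulo $\pi$ to within $\lesssim2^{-j}$, which leaves $\lesssim1$ choices of $\ell$. Consecutive values of $s$ change $\arctan t$ by $\gtrsim2^{-J}$, so there are also $\lesssim1$ choices of $s$.

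2) *Size.* Assume (15), and let $F=A^{-1}A_{i'}$. Its linear part is $D^{-1}P^{-J}ZP^{j'}$, where $Z=S_{-t}O_{\omega'-\omega}$. All entries of $Z$ are $\lesssim1$, and
$$
|Z_{12}|=\sqrt{1+t^2}\,|\sin(\omega'-\omega+\arctan t)|\lesssim2^{-J}.
$$
So the linear part of $F$ has norm $\lesssim1$ and determinant of modulus $\approx1$. Its inverse therefore also has norm $\lesssim1$. Both $\gamma$ and $a_{j'}$ are $O(\langle z\rangle^{-18})$, and consequently
$$
|\beta|^{1/3}=|\langle\gamma,U(F)a_{j'}\rangle|^{1/3}\lesssim\langle F(0)\rangle^{-6}.
$$

3) *Summation.* As $m'$ varies, $F(0)$ runs through $F(\mathbb Z^2)$, a set whose points are at mutual distance $\gtrsim1$. This bounds the row sums.

For a column, fix $i'$ and $(j,\ell,s)$. Put $z_m=A_i^{-1}A_{i'}(0)=z_0-m$, so that
$$
F(0)=(P^nS_s)^{-1}(B^{-1}z_m-w).
$$
Since $\|P^nS_s\|=\|S_{2^{-n}s}P^n\|\lesssim1$ and $|w|\le\Lambda$, we have $\langle z_m\rangle\lesssim\langle F(0)\rangle$. For fixed $m$, hypothesis b) says that each unit square contains at most $\Lambda$ of the points $F(0)$. Thus
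$$
\sum_m\sum_{\iota:\,s_\iota=s}\langle F(0)\rangle^{-6}\lesssim\sum_m\langle z_m\rangle^{-3}\sum_{\iota:\,s_\iota=s}\langle F(0)\rangle^{-3}\lesssim1.\qquad∎
$$

### Proof of Lemma 4

Let $(g,\Theta)$ be as in Lemma 2. For $\kappa\in\mathbb Z$, write $\kappa_\pm=\max(\pm\kappa,0)$.

1) *Frequency decomposition.* Let $\hat\varrho(\zeta)=V(|\xi|)^2W(\eta/\xi)^2$. For $\kappa,s\in\mathbb Z$ and $Q=P^\kappa S_s$, let $\Pi_{\kappa,s}$ be the Fourier multiplier with symbol
$$
\hat\varrho(Q^\top\zeta)=V(4^{-\kappa}|\xi|)^2W(s+2^\kappa\eta/\xi)^2.
$$
These symbols sum to one almost everywhere, so $\nabla^rg=\sum_{\kappa,s}\Pi_{\kappa,s}\nabla^rg$ in $L_2$. We shall write each summand as a finite sum of terms
$$
\tau\,U(T_wQ)\gamma,\qquad \tau\in\mathbb R,\quad\gamma\in\mathcal M,\tag{16}
$$
where $\mathcal M$ depends only on $r$. Each $\Pi_{\kappa,s}$ is convolution with a Schwartz function, so it can be applied to individual wedges. Note that
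$$
U(T_w)R_\theta=2^{-3\kappa/2}U(T_wQ)R_{2^\kappa\theta-s}.
$$

For $\kappa\ge0$, absorb $\nabla^r$ into $g$, which preserves the description by fans in Lemma 2, and put $\varrho_\kappa=\varrho$. For $\kappa<0$, absorb $\nabla^r$ into the multiplier, and put $\varrho_\kappa=4^{-\kappa r}\nabla_{(4^\kappa,0)}^r\varrho$. The $\varrho_\kappa$ are bounded in $\mathcal S$ and have Fourier support in $\Sigma$. In both cases, the wedge $U(T_w)R_\theta$ contributes
$$
\delta_\kappa\,U(T_wQ)\big(\varrho_\kappa*R_{2^\kappa\theta-s}\big),\qquad \delta_\kappa:=2^{-3\kappa/2}4^{-r\kappa_-}.
$$

We have $\partial_x(\partial_y+\theta\partial_x)R_\theta=\delta_0^{\rm Dirac}$, the unit mass at the origin. For $|\theta|\ge2$, the function $J_\theta:=\varrho_\kappa*R_\theta$ therefore has Fourier transform $-\hat\varrho_\kappa/(\xi(\eta+\theta\xi))$. On $\Sigma$ we then have $|\eta+\theta\xi|\ge|\theta|/32$. So for each $q\ge0$,
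$$
|\theta|^{1+q}\,\partial_\theta^qJ_\theta\quad\text{is bounded in }\mathcal S,\text{ uniformly in }\kappa\text{ and }|\theta|\ge2.\tag{17}
$$

2) *Three kinds of terms.* Put $X=\Theta2^{\kappa_+}$. Assign the shear $s$ to layer $d=0$ if $|s|\le4X$, and to layer $d\ge1$ if $2^{d+1}X<|s|\le2^{d+2}X$.

In layer $0$, cut every wedge off at height $y=Y$. This does not change $g$, which vanishes above that height. A truncated wedge is the difference of two translated wedges of the same slope $\theta$.

- If $|2^\kappa\theta-s|\ge2$, then by (17) the truncated wedge gives two terms (16), with $|\tau|\le C\Theta^{-1/2}\delta_\kappa|2^\kappa\theta-s|^{-1}$.

- If $|2^\kappa\theta-s|<2$, which happens for at most four $s$, cut it by horizontal lines spaced $2^{-\kappa}$ apart into at most $C2^{\kappa_+}$ pieces. In the coordinates given by $Q$, a piece is a translate of $\{0<y<y_0,\ x>\theta'y\}$, with $y_0\le1$ and $|\theta'|<2$. The convolution of its characteristic function with $\varrho_\kappa$ is $\int_0^{y_0}(\partial_x^{-1}\varrho_\kappa)(\cdot-y(\theta',1))dy$, which is bounded in $\mathcal S$. Each piece gives one term (16), with $|\tau|\le C\Theta^{-1/2}\delta_\kappa$.

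In the layers $d\ge1$, keep the fans intact.

- A fan with slopes $\theta_t'$ produces $\sum_tc_tJ_{-s+2^\kappa\theta_t'}$, where $|2^\kappa\theta_t'|\le|s|/4$. The moment conditions in (9) are invariant under affine changes of the slopes. Taylor's formula at $-s$ and (17) therefore give one term (16), with
$$
|\tau|\le C\Theta^{-1/2}\delta_\kappa X^{r+1}|s|^{-r-2}\le C\Theta^{-1/2}\delta_\kappa2^{-d(r+1)}|s|^{-1}.
$$

Now use $\Theta^{-p/2}\le\Theta^{-1/3}$ and $\sum_{1\le s\le R}s^{-p}\le CR^{1/3}$. The powers of $\Theta$ cancel, and the sum of $|\tau|^p$ over the terms with given $(\kappa,d)$ is at most $C\delta_\kappa^p2^{\kappa_+}2^{-dr/2}$. Hence
$$
\sum_{\text{terms with given }(\kappa,d)}|\tau|^p\le C\,2^{-3\varepsilon\kappa_+/2}\,2^{-(d+\kappa_-)r/2}.\tag{18}
$$

3) *Application of Lemma 6.* Fix $\alpha,k,\kappa,d$ and the choice $g\in\{h,h_k^{\rm end}\}$. Let $\iota$ run over the pairs formed by a term (16) and a translation vector $m$ from (10), so that $m=(n,q)$ or $m=(n,0)$. We have
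$$
P^kT_mT_wQ=T_{P^k(m+w)}P^{k+\kappa}S_s.
$$
Put $\Lambda=\Lambda_\alpha2^d8^{\kappa_-}$. We check that Lemma 6 applies with the map $B_\alpha$, the scale $k+\kappa$, and the parameter $C\Lambda$.

First, $2^{-k-\kappa}\le\Lambda$. Since $\Theta\le2^{k+1}$, we also have $|P^k(m+w)|\le C$ and $|s|\le8\cdot2^{d+\kappa_-}2^{k+\kappa}$. This is a).

For b), we count the points $m+w$ in a translate of $Q[0,1]^2$. This parallelogram has height $2^{-\kappa}$ and horizontal sections of length $4^{-\kappa}$. It contains at most $4\cdot8^{\kappa_-}$ points of any translate of $\mathbb Z^2$. For fixed $s$ there are boundedly many $w$, except for terms of the second kind with $\kappa>0$. For those, the heights of the points $w$ from one wedge are spaced $2^{-\kappa}$ apart in $[0,Y]$. Only boundedly many of them fall, modulo one, into a given interval of length $2^{-\kappa}$. This proves b).

4) *Factorization.* Expand every term in the tight frame $\Phi$. Each element of $G$ becomes a sum of terms $w_{\alpha,k}\tau\beta\,\phi_{i'}$, where $\beta$ is the matrix entry from Lemma 6. Factor the coefficient as $\rho\sigma$, with
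$$
\sigma=\frac{|\beta|^{1/2}}{\Lambda^{3c_*}(1+k)^2(1+\kappa_+)^2},\qquad
\rho=\Lambda_\alpha^{-r}\Lambda^{3c_*}(1+\kappa_+)^2\,\tau\,|\beta|^{1/2}\operatorname{sgn}\beta.
$$
For fixed $i'$, the column estimate of Lemma 6 gives
$$
\sum\sigma^{2/3}\le C\sum_{\alpha,k,\kappa,d}\Lambda^{-c_*}(1+k)^{-4/3}(1+\kappa_+)^{-4/3}\le C.
$$
The entries $\beta$ are bounded, so $|\beta|^{p/2}\le C|\beta|^{1/3}$. For a fixed element of $G$, the row estimate and (18) give
$$
\sum|\rho|^p\le C\Lambda_\alpha^{4c_*-2r/3}\sum_{\kappa,d}(1+\kappa_+)^2\,2^{-3\varepsilon\kappa_+/2}\,2^{(d+\kappa_-)(12c_*-r/2)}.
$$
The exponent $c_*$ does not depend on $r$. If $r\ge26c_*$, the right side is at most $C\varepsilon^{-3}$. The case $p=1$ shows that the expansions converge absolutely. ∎

### Proof of Lemma 5

It suffices to treat $f=g\chi_\Omega$. Constants may depend on $b$, and $M$ denotes a large fixed number. The case $j=0$ follows from the decay of $a_0$, so let $j\ge1$.

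Put $e=O_\omega(1,0)$ and $\phi_i^{(q)}=U(A_i)\partial_x^{-q}a_j$ for $q=1,2$. The functions $\partial_x^{-q}a_j$ are bounded in $\mathcal S$. If $\mathbf n$ is the outer normal, Green's formula applied twice gives
$$
\langle f,\phi_i\rangle=4^{-j}\int_{\partial\Omega}g\,(\mathbf n\cdot e)\,\phi_i^{(1)}-16^{-j}\int_{\partial\Omega}\partial_eg\,(\mathbf n\cdot e)\,\phi_i^{(2)}+16^{-j}\int_\Omega\partial_e^2g\;\phi_i^{(2)}.
$$

1) *The area term.* The function $\chi_\Omega\partial_e^2g$ is a combination, with bounded coefficients, of three fixed $L_2$ functions. By (8), applied with $\partial_x^{-2}a_j$ in place of $a_j$, the area terms have $\ell_2$ norm at most $C16^{-j}$. There are $O(16^j)$ pairs $(\ell,m)$ with $|P^jm|\le3$. By Hölder's inequality, they contribute $O(1)$ to the sum of $2/3$-powers. For the other pairs, $|\phi_i^{(2)}|\le C8^{j/2}(2^j|P^jm|)^{-M}$ on the square, so they also contribute $O(1)$.

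2) *The boundary terms.* Parametrize one arc by arclength as $c(\cdot)$. Put $z(t)=P^{-j}O_\omega^{-1}c(2^{-j}t)$ and $v(t)=z'(t)$. If $(\mathsf t_1,\mathsf t_2)$ is the unit tangent in the rotated coordinates, then $v=(2^j\mathsf t_1,\mathsf t_2)$. Hence
$$
1\le|v|\le2^j,\qquad |v_2|\le1,\qquad |v'|\le C.
$$
On this arc, each boundary term has the form
$$
8^{-j/2}\int_I\varphi(t)\,a(z(t)-m)\,dt,\tag{19}
$$
where $a=\partial_x^{-q}a_j$, $|I|\le C2^j$, $|\varphi|\le C$, and $|\varphi'|\le C2^{-j}\le C/|v|$.

Choose a smooth $\vartheta$ that vanishes on $[-40,40]$ and equals one outside $[-41,41]$. Define $\Gamma_v$ by
$$
\hat\Gamma_v(\zeta)=\vartheta(v_1)\frac{\hat a(\zeta)}{\mathrm iv\cdot\zeta}.
$$
If $|v_1|\ge40$, then $|v\cdot\zeta|\ge|v_1|/40$ on the support of $\hat a$. Thus $\Gamma_v$ is $O(|v|^{-1})$ in $\mathcal S$, and its first derivatives with respect to $v$ are $O(|v|^{-2})$ in $\mathcal S$. Also $|1-\vartheta(v_1)|\le C|v|^{-2}$. It follows that
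$$
\varphi\,a(z-m)=\frac d{dt}\big[\varphi\,\Gamma_v(z-m)\big]+O\big(|v|^{-2}\langle z-m\rangle^{-M}\big).
$$

In (19), the derivative leaves two endpoint terms. The sum of their $2/3$-powers over $m$ is $O(2^{-j})$, and there are $O(2^j)$ values of $\ell$. They contribute $O(1)$ in total.

For the remainder, split $I$ into $O(2^j)$ intervals of length at most one. On each, $|v|$ is comparable to its value $\lambda$ at the left endpoint. Split such an interval into $\lceil\lambda\rceil$ equal parts. On each part, $z$ stays within bounded distance of some point $z_0$, so the integral of the remainder is $O(\lambda^{-3}\langle z_0-m\rangle^{-M})$. Including the factor $8^{-j/2}$, the sum of $2/3$-powers over $m$ and over these parts is at most
$$
C2^{-j}\lambda\cdot\lambda^{-2}=C2^{-j}\lambda^{-1}.
$$
Finally, $\lambda\ge\max(1,2^j|\mathsf t_1|)$, and the angles $\omega$ are equally spaced with step $\pi2^{-j-2}$. Hence $\sum_\ell\lambda^{-1}\le C(1+j)$. Summing over the $O(2^j)$ intervals and over the arcs proves the lemma. ∎
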